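# On Condorcet's Jury Theorem with Abstention and Diverse Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Meir and Ghalme characterized when Condorcet's Jury Theorem survives costly voting if all voters share one heuristic for estimating their pivotality. Their criterion is the rate at which the equilibrium converges, and they left the case of diverse heuristics open. We let every voter have her own heuristic, and assume that a positive fraction of voters has zero cost.

Suppose the heuristics are given by closed formulas and perceived pivotality vanishes at every fixed positive margin. Then two functions of the type distribution describe large elections, under any correlation between beliefs, costs and preferences. The first locates the nontrivial equilibria and decides their stability wherever it changes sign. The second gives the limit winning probability, except in a degenerate case that these functions provably cannot decide.

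For arbitrary heuristics with vanishing pivotality that are independent of costs and preferences, we find necessary and sufficient conditions for two jury theorems that hold under every cost distribution. In one, the majority wins in the best equilibrium. In the other, it wins in every equilibrium, provided it also leads among zero-cost voters. No shared heuristic satisfies both conditions, but arbitrarily little diversity can.

## 1 Introduction

Suppose that $N$ voters choose between alternatives $A$ and $B$, and that each independently prefers $A$ with a fixed probability above one half. Condorcet's Jury Theorem (CJT) says that if all of them vote, $A$ wins with probability tending to one.

When voting is costly, some voters stay home, and those who turn out may be unrepresentative. Who turns out depends on how likely each voter thinks she is to decide the election, and people need not agree on this. We ask two questions: (1) which equilibria arise when voters estimate their pivotality in different ways? (2) does this diversity help or harm the majority?

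**Rational turnout.** In the Calculus of Voting (Downs 1957; Riker and Ordeshook 1968), a voter participates when her probability of being pivotal is at least her normalized cost. With correct probabilities, only voters of negligible cost take part in a large election (Palfrey and Rosenthal 1985). Later work asks when the outcome is utilitarian (Krishna and Morgan 2015), and at which cost levels the majority wins in all equilibria (Gersbach, Schichl, and Tejada 2025). Evren (2012) obtains high turnout from altruistic voters whose share of the population is uncertain.

**One heuristic for everyone.** The closest work is that of Meir and Ghalme (2026), which extends Ghalme and Meir (2024). They replace the true pivot probability by a common function of the expected number of votes and the expected margin. Their nontrivial equilibria are cost thresholds $c_N$ that approach a *pivot point* $c^*$, where the candidates have equal support.

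Their main theorem (Theorem 10) says that the leader's winning probability tends to $1$, to an intermediate constant, or to $1/2$, according as $\sqrt N|c_N-c^*|$ tends to infinity, to a positive constant, or to zero. Applying it requires solving for the equilibrium first, and it needs the two candidates' support to grow at different rates at $c^*$. It is also local, since the leader near $c^*$ may be the minority candidate.

**Many heuristics.** Experiments find that many people overestimate the chance of a close election or of being pivotal (Duffy and Tavits 2008; Gerber et al. 2020). There is little reason to expect them all to err alike. Meir and Ghalme show that an equilibrium exists when heuristics differ, and pose its characterization and its effect on the CJT as an open question. We know of no later answer. Recent work on abstention treats other questions, such as candidate positioning (Wolf and Meir 2026) and self-assessed competence (Karge 2026).

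### 1.1 Our Contribution

With diverse beliefs there is no common cost threshold, so the rate criterion cannot be stated. We describe equilibria by their *turnout* instead. Throughout, a positive fraction of voters has zero cost.

**Our results.**

- *Equilibria.* Suppose that pivotality vanishes at every fixed positive margin, and that heuristics are either shared or given by closed formulas. Every nontrivial limit turnout is a zero of a single *lead function*. Each sign change of this function gives equilibria led by each candidate, and only one of the two kinds is stable under best-response dynamics (Theorems 4 and 5).
- *Winning probabilities.* Let $\tau(z)$ be the limit fraction of people who would vote if the leader were $z$ standard deviations ahead. This limit exists for closed formulas. The leader of an equilibrium with limit turnout $t^*$ wins with probability tending to $\Phi(z^*)$, where $\tau$ passes $t^*$ at $z^*\in[0,\infty]$ (Theorem 7). The only exception is when $\tau$ equals $t^*$ on an interval. No derivatives are involved, so this also covers tangential pivot points of a shared heuristic, which Meir and Ghalme exclude.
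- *Global jury theorems.* For beliefs with vanishing pivotality that are independent of costs and preferences, we determine exactly when the majority wins for all cost distributions. We do so for the best equilibrium and, given a lead among zero-cost voters, for the worst (Theorem 10). Having both guarantees requires diversity.

## 2 Model

We use the diverse model from Appendix F of Meir and Ghalme (2026).

### 2.1 Voters and Perceived Pivotality

A *perceived pivotality model* (PPM) is a continuous function $p:(0,\infty)\times[0,1]\to[0,1]$ that is non-increasing in both arguments. The arguments are the expected number of votes $n$ and the expected relative margin $m$.

The type of voter $i$ consists of a preferred candidate $T_i\in\{A,B\}$, a cost $c_i\in[0,1]$ and a PPM $p_i$. Types are i.i.d., but the three components of a type may be correlated. The voter is *active at* $(n,m)$, and then votes for $T_i$, if
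$$c_i\le p_i(n,m).\tag{1}$$
We assume that, conditional on $p_i$, the cost has no atom other than $0$. Voters with zero cost are *core voters*.

**Support functions.** Let $s_T(c)=\Pr[T_i=T,\ c_i\le c]$, and put $s=s_A+s_B$ and $d=s_A-s_B$. These functions are continuous. We write
$$s_0=s(0),\qquad d_0=d(0),\qquad d_1=d(1)$$
for the size of the core, the lead of $A$ in the core, and the lead of $A$ overall. We assume $0<s_0<1$ and $d_1>0$, so $A$ is the majority candidate.

**Aggregate response.** Let $U(n,m)$ be the set of types active at $(n,m)$, and let $S_T(n,m)$ be the probability of being in $U(n,m)$ and preferring $T$. Put $S=S_A+S_B$ and $D=S_A-S_B$. Each $S_T$ is non-increasing in both arguments. It is continuous by dominated convergence, because $\Pr[0<c_i=p_i(n,m)]=0$. Directly from the definitions,
$$|D(n,m)-D(n',m')|\le \Pr[U(n,m)\,\triangle\, U(n',m')],\qquad |D-d_0|\le S-s_0.\tag{2}$$

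### 2.2 Issues and Elections

An *issue* $I$ is a distribution of types, and an *election* is a pair $(I,N)$. Suppose a random voter votes for $A$ with probability $a$ and for $B$ with probability $b$. The *state* is then $(t,x)\in[s_0,1]\times[-1,1]$, where $t=a+b$ is the turnout and $x=(a-b)/t$ is the signed margin. Thus $n=Nt$ and $m=|x|$. The *leader* is $A$ if $x>0$ and $B$ if $x<0$. At $x=0$ either may be called the leader.

**Definition 1 (Election equilibrium).** A state is an *equilibrium* of $(I,N)$ if
$$t=S(Nt,|x|)\qquad\text{and}\qquad xt=D(Nt,|x|).\tag{3}$$

For a shared PPM these are the threshold equilibria of Meir and Ghalme, with threshold $c=p(n,m)$ and turnout $t=s(c)$. In general, the two equations reduce to one.

**Lemma 1.** *For every $N$ and $m$, the equation $t=S(Nt,m)$ has a unique solution $t_N(m)\in[s_0,1]$, which is continuous and non-increasing in $m$. The equilibria are the states $(t_N(|x|),x)$ for which $x$ is a zero of the continuous function*
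$$G_N(x)=D\big(Nt_N(|x|),|x|\big)-x\,t_N(|x|).$$
*Moreover, $G_N(-1)\ge0\ge G_N(1)$.*

Proofs omitted from the main text are in the appendices.

**Definition 2 (Issue equilibrium).** An *issue equilibrium* is a sequence of equilibria $(t_N,x_N)$ of $(I,N)$, for all large $N$, whose turnout has a limit $t^*$. It is *trivial* if $t^*=s_0$.

We write $n_N=Nt_N$ and $m_N=|x_N|$. Our statements about a given issue equilibrium also hold along subsequences, with the same proofs.

## 3 Perceived Pivotality Models

A PPM has *vanishing pivotality* (v.p.) if $p(n,m)\to0$ as $n\to\infty$ for every $m>0$. An issue has v.p. if all its PPMs do. In that case $S(n,m)\to s_0$ for every $m>0$. By monotonicity, for every $\varepsilon>0$,
$$\sup\{m: S(n,m)\ge s_0+\varepsilon\}\to0\quad\text{as } n\to\infty,\tag{4}$$
where $\sup\emptyset=0$. We write $\bar t=\lim_n S(n,0)$ for the limit turnout when a tie is expected.

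The following two families have v.p. Both come from Meir and Ghalme, with the cap on pivotality set to one.

**Example 1 (Polynomial PPM).** For $\alpha,\beta>0$, let $p(n,m)=\min\{1,m^{-\alpha}n^{-\beta}\}$, with $p(n,0)=1$. We call $\gamma=\beta/\alpha$ its *exponent*.

**Example 2 (Gaussian altruist PPM).** For $\rho>0$, let $p(n,m)=\min\{1,n^\rho e^{-nm^2/2}\}$ for $n\ge3$, and $p(n,m)=p(3,m)$ for $n<3$. This voter uses the Gaussian approximation of the tie probability, and her stake grows like $n^{\rho+1/2}$. The function is non-increasing in $n$, since $p<1$ implies $m^2/2>\rho/n$ when $n\geq 3$.

A PPM has *closed form* if it is built from $n$, $m$ and real constants by finitely many arithmetic operations, exponentials, logarithms, and case distinctions given by inequalities between such expressions. Both examples qualify. Different voters may use different formulas.

**Definition 3 (Lead function).** A continuous function $L$ on $[s_0,1]$ is a *lead function* of $I$ if
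$$\sup_m\big|D(n,m)-L(S(n,m))\big|\to0\quad\text{as } n\to\infty.$$

Informally, $L(t)$ is the lead of $A$ within the fraction $t$ of the population that is most willing to vote.

**Proposition 2.** *An issue has a lead function if all voters share a PPM, or if every PPM has closed form. In the second case, $\tau(z)=\lim_n S(n,z/\sqrt n)$ exists for every $z>0$.*

For a shared PPM we can take $L(s(c))=d(c)$. For closed forms, the point is that in all large elections one of any two voters is consistently at least as willing to vote as the other. Voters can therefore be ranked, as in the threshold models of Granovetter (1978), although the ranking is not by cost. The comparability of such formulas goes back to Hardy (1910), and we derive it from a theorem of Wilkie (1996).

## 4 Characterizing Equilibrium Limits

Diversity does not affect the trivial equilibrium.

**Proposition 3.** *An issue with v.p. and $d_0\ne0$ has a trivial equilibrium. In every trivial equilibrium, the candidate with more core voters wins with probability tending to one.*

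**Definition 4 (Pivot turnout).** A *pivot turnout* is a zero of $L$ in $(s_0,\bar t\,]$. It is a *crossing* if it lies in $(s_0,\bar t\,)$, is an isolated zero, and $L$ changes sign there.

**Theorem 4.** *Let $I$ have v.p. and a lead function. The limit turnout of every nontrivial equilibrium is a pivot turnout. Every crossing is the limit turnout of an equilibrium led by $A$ and of an equilibrium led by $B$.*

*Proof.* If $t_N\to t^*>s_0$, then $m_N\to0$ by (4). Hence $L(t_N)=x_Nt_N+o(1)\to0$, so $L(t^*)=0$. Also $t_N\le S(n_N,0)\to\bar t$.

Conversely, let $t^*$ be a crossing and fix a small $\varepsilon>0$. We have $t_N(0)\ge\bar t$ and $t_N(1)\le S(s_0N,1)\to s_0$. For large $N$ there are therefore margins $0<m_+<m_-$ with $t_N(m_\pm)=t^*\pm\varepsilon$. Both tend to zero by (4), so
$$G_N(m_\pm)\to L(t^*\pm\varepsilon)\qquad\text{and}\qquad G_N(-m_\pm)\to L(t^*\pm\varepsilon).$$
The numbers $L(t^*+\varepsilon)$ and $L(t^*-\varepsilon)$ have opposite signs. Thus $G_N$ has a zero in $(m_+,m_-)$ and another in $(-m_-,-m_+)$. Both have turnout within $\varepsilon$ of $t^*$. Letting $\varepsilon$ decrease to zero slowly with $N$ gives the two issue equilibria. ∎

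At a crossing, a *right equilibrium* is one strictly led by the candidate whom $L$ favors just above $t^*$. A *left equilibrium* is one strictly led by the other candidate. For a shared PPM, these correspond to $c_N>c^*$ and $c_N<c^*$.

### 4.1 Stability of Equilibria

Let voters switch to their best responses at unit rate. Then $\dot a=S_A-a$ and $\dot b=S_B-b$, which is the aggregate form of the Bayesian best-response dynamic (Ely and Sandholm 2005). In our coordinates,
$$\dot t=S-t,\qquad \dot x=(D-xS)/t,\tag{5}$$
with $S$ and $D$ evaluated at $(Nt,|x|)$. Solutions exist by continuity. They need not be unique, and our results cover all of them.

Given $t^*$, let $R_N^T(\varepsilon)$ be the set of states in which $T$ is strictly ahead, $|t-t^*|<\varepsilon$ and $|S-t^*|<\varepsilon$. It is a neighborhood of all equilibria with $T$ strictly ahead and $|t-t^*|<\varepsilon$.

**Definition 5 (Stability).** Consider an issue equilibrium with limit turnout $t^*$ and leader $T$.

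- It is *stable* if there is $\eta>0$ such that, for every $\varepsilon\in(0,\eta]$ and all large $N$, no trajectory leaves $R_N^T(\varepsilon)$ and every trajectory from $R_N^T(\eta)$ enters $R_N^T(\varepsilon)$.
- It is *unstable* if there is $\eta>0$ such that, for every $\varepsilon\in(0,\eta]$ and all large $N$, some trajectory from $R_N^T(\varepsilon)$ leaves $R_N^T(\eta)$.

The definition treats equilibria with the same limit and leader as one cluster.

**Theorem 5.** *Let $I$ have v.p. and a lead function. At every crossing, right equilibria are stable and left equilibria are unstable.*

Here is the idea for a right equilibrium. If the best-response turnout $S$ exceeds both $t^*$ and the current turnout, then turnout and margin both grow. Each change lowers every voter's perceived pivotality, so $S$ cannot rise further. Appendix C gives the full proof, which needs no derivatives of $S$ or $D$.

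## 5 Jury Theorems for Pivot Turnouts

Let $V_T$ be the number of votes for $T$, and let $\mathbb{WP}_A=\Pr[V_A>V_B]$. Along an issue equilibrium, $\mathbb{WP}_N$ denotes the leader's winning probability. The equilibrium admits a *jury theorem* if $\mathbb{WP}_N\to1$ and a *strong non-jury theorem* if $\mathbb{WP}_N\to1/2$. It admits a *weak non-jury theorem* if the limit lies strictly between the two.

We use a quantitative form of the normal approximation of Meir and Ghalme. Here $\Phi$ is the standard normal distribution function.

**Lemma 6.** *In every state, $|\mathbb{WP}_A-\Phi(x\sqrt n)|\le2/\sqrt n$.*

Near a tie, $m\sqrt n$ is approximately the lead measured in standard deviations. For $z>0$, let $\underline\tau(z)$ and $\overline\tau(z)$ be the lower and upper limits of $S(n,z/\sqrt n)$ as $n\to\infty$. Both are non-increasing in $z$ and depend only on the type distribution. When they agree, we write $\tau$.

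**Theorem 7 (Characterization of Jury Equilibria under Diverse Beliefs).** *Let $I$ be any issue, and consider an issue equilibrium with limit turnout $t^*$. Put*
$$z_-=\sup\{z>0:\underline\tau(z)>t^*\},\qquad z_+=\inf\{z>0:\overline\tau(z)<t^*\},$$
*with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Then*
$$\Phi(z_-)\le\liminf_N\mathbb{WP}_N\le\limsup_N\mathbb{WP}_N\le\Phi(z_+).\tag{6}$$
*If $\tau$ exists, as it does for closed-form PPMs, the equilibrium admits*

1. *a jury theorem, if $\tau(z)>t^*$ for all $z$;*
2. *a weak non-jury theorem with $\mathbb{WP}_N\to\Phi(z^*)$, if for some $z^*\in(0,\infty)$ we have $\tau>t^*$ on $(0,z^*)$ and $\tau<t^*$ on $(z^*,\infty)$;*
3. *a strong non-jury theorem, if $\tau(z)<t^*$ for all $z$.*

*One of these cases applies unless $\tau=t^*$ on an interval of positive length.*

*Proof.* We have $n_N\to\infty$. If $\underline\tau(z)>t^*$, then for large $N$,
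$$S(n_N,z/\sqrt{n_N})>t_N=S(n_N,m_N).$$
Since $S$ is non-increasing in the margin, $m_N\sqrt{n_N}>z$. In the same way, $\overline\tau(z)<t^*$ gives $m_N\sqrt{n_N}<z$ for large $N$. All limit points of $m_N\sqrt{n_N}$ therefore lie in $[z_-,z_+]$. Lemma 6, applied to the leader, gives (6).

In the three cases, $z_-$ and $z_+$ both equal $\infty$, $z^*$ and $0$, respectively. The last claim holds because $\tau$ is non-increasing. ∎

The exception cannot be removed. Section 6 gives issues with the same $L$ and $\tau$ whose limit winning probabilities fill the interval $(1/2,1)$.

**Corollary 8.** *Suppose all voters share a PPM $p$ for which $P(z)=\lim_n p(n,z/\sqrt n)$ exists for every $z>0$. Let the equilibrium thresholds converge to an isolated zero $c^*\in(0,1)$ of $d$. Then the three cases of Theorem 7 hold with $P$ and $c^*$ in place of $\tau$ and $t^*$.*

*Proof.* Here $\tau=s\circ P$ and $t^*=s(c^*)$. If $s(c)=s(c^*)$ for some $c\ne c^*$, both support functions would be constant between $c$ and $c^*$, and the zero would not be isolated. So $\tau(z)-t^*$ has the sign of $P(z)-c^*$. ∎

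**Comparison with the rate criterion.** For a shared PPM with $d'(c^*)\ne0$,
$$m_N\sqrt{n_N}=\Big(\frac{|d'(c^*)|}{\sqrt{t^*}}+o(1)\Big)\sqrt N\,|c_N-c^*|,$$
and Lemma 6 recovers the trichotomy of Meir and Ghalme. The proofs of Lemma 6 and Theorem 7 need only positive limit turnout, so this does not require core voters.

The rate criterion fails at tangential pivot points. Take $d(c)=(c-c^*)^3$ near $c^*$ and a Polynomial PPM with $\gamma=1$. Then $m_N=\Theta(1/N)$ and $|c_N-c^*|=\Theta(N^{-1/3})$. Convergence is slow, yet $P\equiv0$ and Corollary 8 gives $\mathbb{WP}_N\to1/2$.

### 5.1 Global Jury Theorems

Theorem 7 concerns the leader, while Condorcet's theorem concerns the majority. We now ask which beliefs serve the majority under all cost distributions.

We say that beliefs are *independent* if $p_i$ is drawn from a distribution $\mathcal P$ independently of $(T_i,c_i)$. Then $S_T(n,m)=\mathbb E\,s_T(p(n,m))$, where $p\sim\mathcal P$.

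**Definition 6.** The distribution $\mathcal P$ is

- *tolerant* if $\mathbb E\,p(n,z/\sqrt n)\to1$ as $n\to\infty$, for every $z>0$;
- *polarized* if $\sup_m\mathbb E\big[p(n,m)(1-p(n,m))\big]\to0$ as $n\to\infty$.

Under polarized beliefs, almost every voter in a large election perceives a pivotality near $0$ or near $1$. The size of a positive cost then ceases to matter.

**Lemma 9.** *For independent polarized beliefs, uniformly in $m$ and with $y=\mathbb E\,p(n,m)$,*
$$S=s_0+(1-s_0)y+o(1),\qquad D=d_0+(d_1-d_0)y+o(1).$$
*Hence $L(t)=d_0+(d_1-d_0)\frac{t-s_0}{1-s_0}$ is a lead function.*

**Theorem 10 (Global Jury Theorems).** *Let beliefs be independent, drawn from a distribution $\mathcal P$ over PPMs with v.p.*

1. *$\mathcal P$ is tolerant if and only if, for all support functions with $d_1>0$, the largest value of $\mathbb{WP}_A$ over the equilibria of $(I,N)$ tends to one.*
2. *$\mathcal P$ is polarized if and only if, for all support functions with $d_1>0$ and $d_0>0$, the smallest value of $\mathbb{WP}_A$ over the equilibria of $(I,N)$ tends to one.*

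*No shared PPM with v.p. has both properties.*

Part 2 needs a condition on $d_0$, because for $d_0<0$ the trivial equilibrium elects $B$.

*Proof.* **Part 1, tolerant beliefs.** Fix $z>0$ and put $x=z/\sqrt N$. For $n\le N$ we have $p(n,x)\ge p(N,z/\sqrt N)$, and the right side tends to $1$ in probability. Since $d$ is continuous, $G_N(x)\to d_1>0$. As $G_N(1)\le0$, for large $N$ some equilibrium has signed margin at least $x$. By Lemma 6 it has $\mathbb{WP}_A\ge\Phi(z\sqrt{s_0})-o(1)$. Now let $z\to\infty$.

**Part 1, other beliefs.** There are $z>0$, $y<1$ and $n_k\to\infty$ with $\mathbb E\,p(n_k,z/\sqrt{n_k})\le y$. Take
$$s_A(c)=(\tfrac12+\varepsilon)c,\qquad s_B(c)=\tfrac12-\varepsilon,$$
with $\varepsilon>0$ so small that $(\frac12+\varepsilon)y<\frac12-\varepsilon$. Then $D(n,m)<0$ whenever $n\ge n_k$ and $m\ge z/\sqrt{n_k}$.

For $N=\lceil n_k/s_0\rceil$, every equilibrium has $n_k\le n\le N$. By (3), it must have $x<z/\sqrt{n_k}$. Lemma 6 then gives $\mathbb{WP}_A\le\Phi(z/\sqrt{s_0})+o(1)$ in all equilibria of these elections.

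**Part 2, polarized beliefs.** By Lemma 9, $D\ge\min\{d_0,d_1\}-o(1)$ in all states. For large $N$, every equilibrium thus has $x\ge\min\{d_0,d_1\}/2$, and Lemma 6 applies.

**Part 2, other beliefs.** There are $\eta\in(0,1/8]$, $n_k\to\infty$ and margins $m_k$ such that $\mathbb E[p(1-p)]\ge2\eta$ at $(n_k,m_k)$. Then $\Pr[\eta\le p\le1-\eta]\ge\eta$ at these points, and v.p. forces $m_k\to0$. Choose the population as follows.

- The core has mass $1/2$, and $A$ leads in it by $\eta/8$.
- A further mass $1/4$ prefers $B$, with costs uniform on $[0,\eta]$.
- The last $1/4$ prefers $A$, with costs uniform on $[1-\eta,1]$.

Then $d_0=d_1=\eta/8$. We also have $d\le\eta/8$ everywhere and $d=\eta/8-1/4$ on $[\eta,1-\eta]$. Hence $D(n_k,m_k)\le-\eta/8$.

It remains to choose an integer population size. Put $S_k=S(n_k,m_k)$, $N=\lceil n_k/S_k\rceil$ and $t'=t_N(m_k)$. The strictly increasing function $t\mapsto t-S(Nt,m_k)$ is non-positive at $n_k/N$. Therefore
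$$t'\ge n_k/N\ge S_k-1/N.$$
So $U(Nt',m_k)\subseteq U(n_k,m_k)$, and these sets differ by mass at most $1/N$. By (2),
$$G_N(-m_k)\le-\eta/8+1/N+m_k<0$$
for large $k$. Since $G_N(-1)\ge0$, there is an equilibrium with $x<0$, and it has $\mathbb{WP}_A\le1/2+o(1)$.

**Shared PPMs.** If a shared PPM is tolerant and has v.p., then $p(n,0)\to1$ and $p(n,1)\to0$. For all large $n$ it takes the value $1/2$ at some margin, so it is not polarized. ∎

When the majority is behind in the core, polarized beliefs leave a single pivot turnout, however often the support functions cross. For $d_0<0$, put
$$y^*=\frac{|d_0|}{|d_0|+d_1}.\tag{7}$$
A uniformly random fraction $y^*$ of the non-core voters exactly cancels the deficit in the core, in expectation.

**Proposition 11.** *Let beliefs be independent and polarized, with v.p. and $p(n,0)=1$. Suppose $d_0<0$.*

1. *The only pivot turnout is $t^*=s_0+(1-s_0)y^*$, and it is a crossing. Its equilibria led by $A$ are stable, and those led by $B$ are unstable.*
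2. *For every $\varepsilon>0$ and all large $N$, each trajectory that starts with $x\ge0$ eventually stays in $R_N^A(\varepsilon)$.*
3. *If $y(z)=\lim_n\mathbb E\,p(n,z/\sqrt n)$ exists for all $z>0$, the three cases of Theorem 7 hold at this turnout with $y(z)$ and $y^*$ in place of $\tau(z)$ and $t^*$.*

## 6 Classification of PPMs

We now apply the results to the two families of Section 3. Table 1 summarizes the case of independent beliefs.

**Correlated polynomial heuristics.** For any mixture of Polynomial PPMs, with any correlations, dominated convergence gives
$$\tau(z)=\Pr\big[c_i=0,\ \text{ or }\ \gamma_i<\tfrac12,\ \text{ or }\ (\gamma_i=\tfrac12\text{ and }c_i\le z^{-\alpha_i})\big].$$
If $\Pr[\gamma_i=1/2]=0$, this is a constant. Equilibria with a lower limit turnout admit a jury theorem, and those with a higher one admit a strong non-jury theorem.

**Independent heuristics.** In both families, any atomless spread of the parameter polarizes beliefs, however narrow it is.

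**Proposition 12.** *Let beliefs be independent.*

1. *Gaussian altruists whose parameter $\rho$ has no atoms are polarized and tolerant.*
2. *Polynomial PPMs whose exponent has a continuous distribution function $F$ are polarized, and $y(z)=F(1/2)$ for all $z$. They are tolerant exactly when $F(1/2)=1$.*

*In the second case, if $d_0<0$, every nontrivial equilibrium has $\mathbb{WP}_N\to1$ when $F(1/2)>y^*$, and $\mathbb{WP}_N\to1/2$ when $F(1/2)<y^*$.*

*Proof.* For independent draws $p,p'$ from $\mathcal P$,
$$\sup_m\big(\mathbb E[p(1-p)]\big)^2\le\mathbb E\sup_m\big[p(1-p)\,p'(1-p')\big].$$
By dominated convergence, it suffices that the inner supremum tends to zero almost surely. The two draws almost surely have different parameters.

For altruists with $\rho>\rho'$, the inequality $p<1$ implies $p'\le n^{\rho'-\rho}$. For Polynomial PPMs with $\gamma<\gamma'$, it implies $m>n^{-\gamma}$, and so $p'\le n^{-\alpha'(\gamma'-\gamma)}$. This proves polarization in both cases.

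Finally, $p(n,z/\sqrt n)$ tends to $1$ for altruists and for $\gamma<1/2$, and to $0$ for $\gamma>1/2$. The last claim follows from Proposition 11. ∎

Thus diverse beliefs can provide both guarantees of Theorem 10. The threshold $\gamma=1/2$ for a shared Polynomial PPM becomes a threshold on a *quantile* of $\gamma$, whose level $y^*$ depends on the issue. That quantile also determines the margin. Let $\chi_i=1$ for supporters of $A$ and $\chi_i=-1$ for supporters of $B$.

**Lemma 13.** *In Proposition 12(2), let $d_0<0$ and let all voters have the same $\alpha$. Suppose that $F(\gamma^*)=y^*$, that $F$ has a finite positive derivative at $\gamma^*$, and that $\mathbb E[\ln(1/c_i);\,c_i>0]<\infty$. Then every nontrivial equilibrium satisfies*
$$m_N=(K+o(1))\,n_N^{-\gamma^*},\qquad K=\exp\left(\frac{\mathbb E[\chi_i\ln(1/c_i);\,c_i>0]}{\alpha(d_1-d_0)}\right).$$
*In particular, $\mathbb{WP}_N\to\Phi(K)$ if $\gamma^*=1/2$.*

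The case $\gamma^*=1/2$ is an instance of the exception in Theorem 7, since $\tau\equiv t^*$. Suppose both candidates have non-core supporters. Scaling down the costs on one side or the other moves $K$ through all of $(0,\infty)$, while $L$ and $\tau$ stay fixed. So in this case the bounds in (6) cannot be improved using $L$ and $\tau$ alone.

| Beliefs | Stable nontrivial equilibria | Their leader | Limit of $\mathbb{WP}_N$ |
|---|---|---|---|
| Shared Polynomial | at each isolated sign change $c^*$ of $d$ | may be $B$ | $1$, $\Phi((c^*)^{-1/\alpha})$, $\frac12$ for $\gamma<,=,>\frac12$ |
| Shared altruist | at each isolated sign change of $d$ | may be $B$ | $1$ |
| Polynomial, atomless $\gamma$ | at one turnout if $d_0<0$, none if $d_0>0$ | $A$ | $1$, $\Phi(K)$, $\frac12$ for $F(\frac12)>,=,<y^*$ |
| Altruist, atomless $\rho$ | at one turnout if $d_0<0$, none if $d_0>0$ | $A$ | $1$ |

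*Table 1: Independent beliefs. The entry $\Phi(K)$ needs the assumptions of Lemma 13. For transversal crossings, the winning probabilities in the first row are due to Ghalme and Meir (2024). The inequality between $\alpha$ and $2\beta$ appears reversed in Table 1 of the 2025 arXiv version of Meir and Ghalme, but their Lemma 12 and simulations agree with the direction here.*

### 6.1 Sensitivity to the Amount of Diversity

Meir and Ghalme simulate the issue $s_A(c)=0.1+c/2$, $s_B(c)=0.4$. With shared parameters $\alpha=1$ and $\gamma=1/2$, the stable nontrivial equilibrium elects $A$ with limit probability $\Phi(1/0.6)\approx0.952$.

For this issue $y^*=0.6$ and $K=e$. Keep $\alpha=1$, fix any small $\sigma>0$, and draw $\gamma$ independently and uniformly from an interval. The limit probability becomes

- $1/2$ for the interval $[\frac12-\sigma,\frac12+\sigma]$;
- $\Phi(e)\approx0.997$ for $[\frac12-3\sigma,\frac12+2\sigma]$;
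- $1$ for $[\frac12-2\sigma,\frac12+\sigma]$.

A small spread needs a large population to take effect. The next result shows that the population needed to eliminate minority-led equilibria is $\exp(\Theta(1/\sigma))$.

**Proposition 14.** *Fix $\alpha,\gamma_0>0$ and Lipschitz support functions with $\delta=\min\{d_0,d_1\}>0$ and $d(\hat c)<0$ for some $\hat c$. Let beliefs be independent Polynomial PPMs with this $\alpha$ and with $\gamma$ uniform on $[\gamma_0-\sigma,\gamma_0+\sigma]$, where $0<\sigma<\gamma_0$. There are positive constants $C_1,C_2,N_0$, not depending on $\sigma$, such that for $N\ge N_0$:*

1. *if $\sigma\ln N\le C_1$, some equilibrium is strictly led by $B$;*
2. *if $\sigma\ln N\ge C_2$, every equilibrium has $\mathbb{WP}_A\ge1-e^{-N\delta^2/8}$.*

## 7 Discussion

A shared heuristic selects voters by cost, so a correlation between costs and preferences carries over to the ballot. Polarized beliefs select non-core voters by belief. When beliefs are independent of costs and preferences, the additional voters form an asymptotically unbiased sample of the non-core population. This is why diversity removes stable nontrivial equilibria led by the minority.

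Diversity does not remove the trivial equilibrium, so a minority with the larger core can still win there. It can also lower accuracy, as the first interval in Section 6.1 shows. When beliefs are correlated with preferences, Theorems 4, 5 and 7 still apply under their stated assumptions, but the guarantees of Section 5.1 need not.

**Future directions.** Our existence and stability results do not cover zeros at which the lead function keeps its sign. In the exceptional case of Theorem 7, we computed the limit only under the assumptions of Lemma 13. Both questions call for finer invariants than $L$ and $\tau$. It would also be useful to measure how elicited beliefs vary with the size and margin of an election, since Proposition 14 ties their spread to the population sizes at which diversity matters.

## References

Downs, A. 1957. *An Economic Theory of Democracy*. Harper.

Duffy, J.; and Tavits, M. 2008. Beliefs and voting decisions: A test of the pivotal voter model. *American Journal of Political Science* 52(3).

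Ely, J. C.; and Sandholm, W. H. 2005. Evolution in Bayesian games I: Theory. *Games and Economic Behavior* 53(1).

Evren, Ö. 2012. Altruism and voting: A large-turnout result that does not rely on civic duty or cooperative behavior. *Journal of Economic Theory* 147(6).

Gerber, A.; Hoffman, M.; Morgan, J.; and Raymond, C. 2020. One in a million: Field experiments on perceived closeness of the election and voter turnout. *American Economic Journal: Applied Economics* 12(3).

Gersbach, H.; Schichl, A.; and Tejada, O. 2025. No midcost democracy. arXiv:2507.07300.

Ghalme, G.; and Meir, R. 2024. Condorcet's jury theorem with abstention. arXiv:2408.00317.

Granovetter, M. 1978. Threshold models of collective behavior. *American Journal of Sociology* 83(6).

Hardy, G. H. 1910. *Orders of Infinity*. Cambridge University Press.

Karge, J. 2026. Learning when to abstain: Jury theorems for epistemic filtering. arXiv:2602.22413.

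Krishna, V.; and Morgan, J. 2015. Majority rule and utilitarian welfare. *American Economic Journal: Microeconomics* 7(4).

Meir, R.; and Ghalme, G. 2026. On Condorcet's jury theorem with abstention. In *Proceedings of AAAI*. arXiv:2510.18062, whose numbering we use.

Palfrey, T. R.; and Rosenthal, H. 1985. Voter participation and strategic uncertainty. *American Political Science Review* 79(1).

Riker, W. H.; and Ordeshook, P. C. 1968. A theory of the calculus of voting. *American Political Science Review* 62(1).

Shevtsova, I. 2011. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9(4).

Wolf, G.; and Meir, R. 2026. Costly voting in the Hotelling–Downs model. arXiv:2609.29869.

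## A Missing Proofs

**Proof of Lemma 1.** The function $t-S(Nt,m)$ is continuous, strictly increasing in $t$, and non-decreasing in $m$. It is non-positive at $t=s_0$ and non-negative at $t=1$. So it has a unique zero $t_N(m)$, which is non-increasing in $m$. The graph of $t_N$ is closed and its range is bounded, so $t_N$ is continuous.

Substituting into (3) gives $G_N(x)=0$. At the endpoints, $G_N(-1)=D+S=2S_A\ge0$ and $G_N(1)=D-S=-2S_B\le0$. ∎

**Proof of Proposition 2.** We use Wilkie's (1996) theorem in the following form: every subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. In particular, such a set or its complement contains all large reals. Closed-form PPMs are definable in this structure.

*Comparing two types.* We claim that, of any two types $i,j$, one is active whenever the other is, for all large $n$ and all $m$. For a shared PPM, take the type with the lower cost. For closed forms, the set
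$$\{n:\ \forall m\in[0,1],\ \ c_j\le p_j(n,m)\Rightarrow c_i\le p_i(n,m)\}$$
is definable. If it contains all large $n$, we are done. Otherwise its complement does. For each $n$, the margins at which a type is active form an initial segment of $[0,1]$, and any two such segments are nested. So the reverse implication holds for all large $n$.

*Comparing two active sets.* Let $\delta_k$ be the supremum of $\Pr[U\setminus U']\cdot\Pr[U'\setminus U]$ over $U=U(n,m)$ and $U'=U(n',m')$ with $n,n'\ge k$. This product is the probability that independent types satisfy $i\in U\setminus U'$ and $j\in U'\setminus U$. For a fixed pair of types, the claim rules out this event once $k$ is large. Dominated convergence, applied to sets that come within $1/k$ of the supremum, gives $\delta_k\to0$.

The smaller of the two factors is at most $\sqrt{\delta_k}$. By (2), for $n,n'\ge k$,
$$|D(n,m)-D(n',m')|\le|S(n,m)-S(n',m')|+2\sqrt{\delta_k}.\tag{8}$$

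*Constructing $L$.* Using the standard formula for a Lipschitz extension, put
$$L_k(t)=\inf_{n\ge k,\ m}\big\{D(n,m)+|t-S(n,m)|\big\}.$$
These functions are 1-Lipschitz, uniformly bounded, and non-decreasing in $k$. They therefore converge uniformly to a continuous function $L$. By (8), for $n\ge k$,
$$D(n,m)-2\sqrt{\delta_k}\le L_k(S(n,m))\le D(n,m).$$
Hence $L$ is a lead function.

*Existence of $\tau$.* For a closed-form type and fixed $z$, the set $\{n\ge z^2:c_i\le p_i(n,z/\sqrt n)\}$ is definable, so its indicator is eventually constant. Dominated convergence gives the limit. ∎

**Proof of Proposition 3.** Suppose $d_0>0$; the other case is symmetric. Put $m=d_0/2$. By v.p., $t_N(m)\to s_0$, and (2) gives $G_N(m)\to d_0-ms_0>0$. Since $G_N(1)\le0$, for large $N$ there is an equilibrium with $x\ge m$. Its turnout is at most $t_N(m)$, so these equilibria form a trivial issue equilibrium.

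In any trivial equilibrium, (2) gives $x_N\to d_0/s_0$, and Lemma 6 completes the proof. ∎

**Proof of Lemma 6.** The bound is trivial for $n<4$, so let $n\ge4$ and put $z=x\sqrt n$. The difference $V_A-V_B$ is a sum of $N$ i.i.d. variables in $\{-1,0,1\}$, each with mean $xt$ and variance $v=t(1-x^2t)$.

Suppose $|x|>1/2$. By Chebyshev's inequality, the leader fails to win with probability at most $1/z^2\le4/n$. Likewise $\Phi(-|z|)\le4/n$. The error is thus at most $4/n\le2/\sqrt n$.

Suppose $|x|\le1/2$. Then $v\ge3t/4$, and the third absolute central moment $\mu_3$ is at most $2v$. The Berry–Esseen theorem bounds the uniform distance between $\Phi$ and the distribution function of the standardized sum by $\mu_3/(2v^{3/2}\sqrt N)$; see Shevtsova (2011) for the constant. Hence
$$|\mathbb{WP}_A-\Phi(\lambda z)|\le(3n/4)^{-1/2},\qquad \lambda=(1-x^2t)^{-1/2}\in[1,1+x^2].$$
Also $|\Phi(\lambda z)-\Phi(z)|\le|z|^3\Phi'(z)/n\le1/(2n)$. The two errors sum to less than $2/\sqrt n$. ∎

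**Proof of Lemma 9.** The function $g(c)=s_T(c)-(1-c)s_T(0)-c\,s_T(1)$ is continuous and vanishes at $0$ and $1$. So for every $\varepsilon>0$ there is $C$ with $|g(c)|\le\varepsilon+Cc(1-c)$ on $[0,1]$. Polarization then gives $\sup_m|\mathbb E\,g(p(n,m))|\to0$. That is, uniformly in $m$,
$$S_T=(1-y)s_T(0)+y\,s_T(1)+o(1).$$
Add and subtract these relations for $A$ and $B$. Eliminating $y$ gives the formula for $L$. ∎

## B Parameters of Diverse Polynomial PPMs

**Proof of Lemma 13.** We have $m_N\to0$ by (4), and $m_N>0$ because $D(n,0)=d_1\ne0$. Write $\ell=\ln n_N$ and $m_N=n_N^{-\gamma^*}e^{-w}$, where $w$ depends on $N$. For a non-core voter put $\xi=\alpha^{-1}\ln(1/c_i)$. All expectations below are restricted to the event $c_i>0$.

A non-core voter is active exactly when $\gamma_i\le\gamma^*+(w+\xi)/\ell$. Since $\mathbb E[\chi_i]=d_1-d_0$ and $d_0+y^*(d_1-d_0)=0$, equation (3) becomes
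$$x_Nt_N=\mathbb E\Big[\chi_i\Big(F\big(\gamma^*+\tfrac{w+\xi}{\ell}\big)-F(\gamma^*)\Big)\Big].\tag{9}$$

Suppose $w/\ell\to\omega\in[-\infty,\infty]$ along a subsequence. Taking limits in (9) gives $F(\gamma^*+\omega)=F(\gamma^*)$. As $F$ is monotone and $F'(\gamma^*)>0$, this forces $\omega=0$. Thus $w/\ell\to0$ and $m_N=n_N^{-\gamma^*+o(1)}$. We have $\gamma^*>0$ because $F(0)=0$, and so $\ell\,x_Nt_N\to0$.

Write $F(\gamma^*+h)-F(\gamma^*)=h\,(F'(\gamma^*)+\psi(h))$ with $\psi(0)=0$. The function $\psi$ is bounded and continuous at $0$. Multiply (9) by $\ell$. The contribution of $\psi=\psi((w+\xi)/\ell)$ is at most $|w|\,\mathbb E|\psi|+\mathbb E[\xi|\psi|]$ in absolute value. By dominated convergence this is $o(1+|w|)$. Hence
$$F'(\gamma^*)\big(w(d_1-d_0)+\mathbb E[\chi_i\xi]\big)=o(1+|w|).$$
It follows that $w$ is bounded and tends to $-\mathbb E[\chi_i\xi]/(d_1-d_0)=-\ln K$. The last claim follows from Lemma 6. ∎

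**Proof of Proposition 14.** Take $N_0\ge s_0^{-2}$, so that $\frac12\ln N\le\ln n\le\ln N$ in every state.

*Part 1.* The continuous function $m\,(Nt_N(m))^{\gamma_0}$ is zero at $m=0$ and at least $(s_0N)^{\gamma_0}$ at $m=1$. For $N_0$ large, it therefore equals $\hat c^{-1/\alpha}$ at some $m$, and this $m$ is at most $\hat c^{-1/\alpha}(s_0N)^{-\gamma_0}$.

At this margin and $n=Nt_N(m)$, a voter perceives pivotality $\min\{1,\hat c\,n^{-\alpha(\gamma-\gamma_0)}\}$. This is within a factor $e^{\alpha C_1}$ of $\hat c$. For $C_1$ small, continuity of $d$ gives $D\le d(\hat c)/2$. Enlarging $N_0$ if necessary,
$$G_N(-m)\le d(\hat c)/2+m<0.$$
Since $G_N(-1)\ge0$, there is an equilibrium with $x<0$.

*Part 2.* Put $g(c)=d(c)-(1-c)d_0-c\,d_1$. Then $g(1)=0$, and $|g(c)|\le Mc$ for some constant $M>0$. On $(0,1)$, the law of $p(n,m)$ has density at most $1/(2\sigma\alpha c\ln n)$ at the point $c$. Therefore
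$$D\ge\delta-|\mathbb E\,g(p)|\ge\delta-\frac{M}{\alpha\sigma\ln N}.$$
With $C_2=2M/(\alpha\delta)$, every equilibrium has $xt=D\ge\delta/2$. Hoeffding's inequality gives $\Pr[V_A\le V_B]\le e^{-ND^2/2}\le e^{-N\delta^2/8}$. ∎

## C Stability

Fix $N$. We write $r$ for time and $S$ for $S(Nt,|x|)$ along a trajectory of (5). Note that $|\dot x|\le2/s_0$.

**Lemma 15.** *Consider a trajectory along which $x>0$, and suppose that $\max\{t,S\}<v$ initially.*

(a) *If $\dot x>0$ at all states with $x>0$ and $S=v$, then $\max\{t,S\}<v$ throughout.*

(b) *Let $w<v$. If the trajectory is defined for all $r\ge0$, and $\dot x\ge\kappa>0$ at all states with $x>0$ and $w\le S\le v$, then $\limsup_{r\to\infty}\max\{t,S\}\le w$.*

*The mirror statements also hold. In them, $\min\{t,S\}>v$ initially, and $\dot x<0$ at $S=v$ preserves this inequality. For $w>v$, the bound $\dot x\le-\kappa$ on $v\le S\le w$ gives $\liminf_{r\to\infty}\min\{t,S\}\ge w$.*

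*Proof.* Put $V=\max\{t,S\}$.

(a) Suppose $V$ first reaches $v$ at time $r_1$. Before then $\dot t\le v-t$, so
$$v-t(r_1)\ge(v-t(0))e^{-r_1}>0.$$
Thus $S(r_1)=v>t(r_1)$. Both $\dot t$ and $\dot x$ are positive at $r_1$, so $t$ and $x$ were smaller shortly before $r_1$. Monotonicity of $S$ gives $S\ge v$ at those earlier times, a contradiction.

(b) By (a), $V<v$ throughout. Suppose that $u=\limsup V>w$. If $V(r)<u$ at some time $r$, apply (a) from that time, with a level strictly between $\max\{w,V(r)\}$ and $u$. This contradicts the definition of $u$. Hence $V\ge u$ at all times, and $V\to u$.

Whenever $t<u$ we have $S\ge u$, and so $\dot t\ge u-t$. Together with $t\le V$, this gives $t\to u$. Consequently,
$$\int_r^{r+1}S=\int_r^{r+1}(t+\dot t)\to u,\qquad\text{while}\qquad\limsup S\le u.$$
So the measure of the times in $[r,r+1]$ at which $S<w$ tends to zero. At all other times $\dot x\ge\kappa$, and $\dot x$ is bounded. Hence $x(r+1)-x(r)\ge\kappa/2$ for all large $r$, which contradicts $x\le1$.

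Reversing the inequalities proves the mirror statements. The final contradiction is then with $x>0$. ∎

**Proof of Theorem 5.** The argument does not use $d_1>0$, so we may assume that the leader is $A$. Choose $\eta$ so that $[t^*-\eta,t^*+\eta]$ lies in $(s_0,\bar t\,)$ and contains no other zero of $L$. Fix $\varepsilon\in(0,\eta]$. By (4) and Definition 3, as $N\to\infty$,
$$t\dot x=L(S)+o(1)\quad\text{uniformly over states with }S\ge t^*-\eta.\tag{10}$$

*Right equilibria.* Here $L$ is positive just above $t^*$ and negative just below it. By (10), there is $\kappa>0$ such that, for large $N$,

- $\dot x\ge\kappa$ when $t^*+\varepsilon/2\le S\le t^*+\eta$;
- $\dot x\le-\kappa$ when $t^*-\eta\le S\le t^*-\varepsilon/2$.

Lemma 15(a) and its mirror show that a trajectory starting in $R_N^A(\varepsilon)$ stays there as long as $x>0$. It cannot reach $x=0$, because $S\ge\bar t>t^*+\eta$ there. So no trajectory leaves $R_N^A(\varepsilon)$, and the same holds for $R_N^A(\eta)$.

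Now apply Lemma 15(b) and its mirror with $v=t^*\pm\eta$ and $w=t^*\pm\varepsilon/2$. Every trajectory from $R_N^A(\eta)$ enters $R_N^A(\varepsilon)$.

*Left equilibria.* Here $L$ is positive just below $t^*$. By (10), there is $\kappa>0$ such that, for large $N$, we have $\dot x\ge\kappa$ when $t^*-\eta\le S\le t^*-\varepsilon/4$.

As in the proof of Theorem 4, choose $m>0$ with $t_N(m)=t^*-\varepsilon/2$. Start at $(t_N(m),m)$, where $S=t$. This state lies in $R_N^A(\varepsilon)$. If the trajectory stayed in $R_N^A(\eta)$, Lemma 15(a) would keep $S$ below $t^*-\varepsilon/4$. Then $\dot x\ge\kappa$ forever, which is impossible. ∎

**Proof of Proposition 11.** We have $\bar t=1$. By Lemma 9, $L$ is affine and increasing, with its zero at $t^*\in(s_0,1)$. No equilibrium has $x=0$, since $D(n,0)=d_1>0$. Part 1 now follows from Theorems 4 and 5. Lemma 9 also gives $\tau(z)=s_0+(1-s_0)y(z)$, which proves part 3.

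For part 2, we may take $\varepsilon$ small. At $x=0$ we have $\dot x=d_1/t>0$. A trajectory that starts with $x\ge0$ therefore has $x>0$ at all positive times.

Among states with $x>0$, there is $\kappa>0$ such that the following hold for large $N$.

- If $S\ge t^*+\varepsilon/2$, then $t\dot x=L(S)+o(1)$ by (4), so $\dot x\ge\kappa$.
- If $S\le t^*-\varepsilon/2$, then $t\dot x\le D=L(S)+o(1)$, so $\dot x\le-\kappa$.

Apply Lemma 15(b) with $v=2$, and its mirror with $v=0$. Their initial conditions hold in every state. All limit points of $t$ and of $S$ thus lie within $\varepsilon/2$ of $t^*$, so the trajectory eventually stays in $R_N^A(\varepsilon)$. ∎
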